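# Asymptotically Sharp Approximation Thresholds for the Reconstruction of Linear Pathway Progression

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The pathway linear progression model of Raphael and Vandin describes a cohort of tumors by an ordered partition of the genes into mutually exclusive pathways. It is fitted by minimizing the number of entries of the mutation matrix that must be flipped. We ask how good a fit can be guaranteed in polynomial time when at most $K$ pathways are allowed, and we determine the answer for large $K$, assuming P ≠ NP.

We first give an algorithm whose number of flips exceeds the optimum by at most $0.6266\ldots$ times the number of observed mutations, rounded up. Every smaller constant is NP-hard to achieve for large $K$, even on matrices that almost satisfy the model. We then consider the number of flips that a model saves compared with erasing all mutations. Its best achievable approximation factor is $(1.3204\ldots+o(1))\ln\ln K$ as $K\to\infty$. Both algorithms round the same linear program, and both lower bounds follow from one reduction from 2-to-1 games. The results extend to exactly $K$ pathways when there are at least $K(\ln\ln K)^2$ genes.

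## 1. INTRODUCTION

TUMORS OF THE SAME TYPE often carry different driver mutations, because a cellular pathway can be disrupted through any one of several genes. A common order of events may therefore become visible only after genes have been grouped into pathways. Raphael and Vandin (2015) proposed to learn the groups and their order together. In their pathway linear progression model (PLPM), a tumor at stage $t$ has one mutation in each of the first $t$ pathways and no others. They fit the model with an integer linear program (ILP) that minimizes the number of corrections to the data.

The ILP can be slow: one of their simulated settings, with 25 genes, has a reported running time above eleven hours. This raises the question of how much of the best fit an efficient algorithm can retain.

The order of the pathways makes this question unusual. A sample with few mutations is explained only if they fall in the first few pathways, while a sample with many mutations needs them spread over many pathways. When samples share genes, these demands conflict at about $\ln K$ different scales, which suggests that a factor of order $\ln K$ must be lost. We show that the true loss is of order $\ln\ln K$, and we find its leading constant.

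### 1.1. Previous work

Raphael and Vandin (2015) proved that exact reconstruction is NP-hard when one gene is constrained to lie in a given pathway. Later methods for the joint inference of pathways and their order are based on likelihoods (Cristea et al., 2017; Mohaghegh Neyshabouri et al., 2020). We know of no earlier approximation guarantee or approximation threshold for the PLPM.

For a single exclusive set, Vandin et al. (2012) introduced a weight that rewards coverage and penalizes overlap. Sarto Basso et al. (2019) gave a greedy approximation for a variant of it. For phylogenies, minimum-flip objectives have been studied computationally (Böcker et al., 2011) and statistically (Satas et al., 2026).

The closest work in approximation algorithms concerns unique coverage, where conflicts between scales do produce logarithmic losses (Demaine et al., 2008; Guruswami and Lee, 2017). We borrow from it the use of random scales in algorithms and of many scales in hard instances. Guruswami and Trevisan (2005) obtained a constant factor for satisfiable 1-in-$k$ SAT by rounding a linear program, and our first algorithm is in the same spirit.

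Our reduction follows the long code framework of Khot et al. (2007). The principle that distributions with equal pairwise marginals yield hardness comes from Raghavendra (2008), Austrin and Mossel (2009), and, for problems without negations, Austrin and Håstad (2013). We apply it through the invariance principle (Mossel, 2010), in a coordinate-by-coordinate form like that of O'Donnell and Wright (2012).

A recent preprint announces a proof of the Unique Games Conjecture (OpenAI, 2026). Together with Raghavendra's theorem, it would identify the best factor for fixed $K$ and bounded sample size with the integrality gap of a semidefinite program, but it would not evaluate that gap. We do not use it. Our lower bounds rest on the published 2-to-1 games theorem (Dinur et al., 2018; Barak et al., 2019; Khot et al., 2023).

### 1.2. Contributions

First, we determine the smallest additive error in the number of flips, as a fraction of the observed mutations, that can be guaranteed for all $K$ unless P = NP.

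Second, we determine the approximation threshold for the number of flips saved, up to an additive $O(\ln\ln\ln K)$. The algorithm also achieves a constant factor when the numbers of mutations in the samples are within a constant ratio. Thus the unbounded loss is caused by variation in mutation burden.

Third, we transfer both results from models with at most $K$ pathways to models with exactly $K$, provided that there are enough genes.

## 2. METHODS AND ALGORITHMS

### 2.1. Model and problem definition

Let $M$ be an $m\times n$ binary matrix with samples as rows and genes as columns. Let $r_i$ be the set of genes mutated in sample $i$, and put $w_i=|r_i|$ and $|M|=\sum_i w_i$. Rows without mutations need no flips, so we assume $w_i\ge1$. We write $[t]=\{1,\dots,t\}$ and $\bar w_i=\min(w_i,K)$.

A *model* $\mathcal P$ is an ordered partition of the genes into at most $K$ nonempty sets $P_1,P_2,\dots$, called *pathways*. A row *satisfies* $\mathcal P$ if, for some $t\ge0$, it has exactly one 1 in each of $P_1,\dots,P_t$ and no other 1. Let $f(M,\mathcal P)$ be the least number of flips after which every row satisfies $\mathcal P$, and let $f^*$ be its minimum over all models. Raphael and Vandin define the problem with exactly $K$ pathways and then minimize over a range of $K$ when analyzing cancer data. We return to exactly $K$ pathways in Theorem 2.4.

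Erasing all mutations costs $|M|$ flips under every model. We define the *savings* of $\mathcal P$ and the optimal savings by
$$s(M,\mathcal P)=|M|-f(M,\mathcal P),\qquad s^*=|M|-f^*.$$
Equivalently, the savings are the number of observed mutations that the model keeps minus the number that it has to insert.

For $B\subseteq[K]$ and an *assignment* $\varphi$ of the genes to the *stages* $1,\dots,K$, define
$$\sigma(B)=\max_{0\le t\le K}\bigl(2|B\cap[t]|-t\bigr),\qquad s(M,\varphi)=\sum_i\sigma(\varphi(r_i)).$$
Thus $\sigma(B)$ is the greatest height of a walk that steps up at the stages in $B$ and down at the others. Proofs are deferred to the Appendix.

**Lemma 2.1.** *If $\varphi$ sends each gene to the index of its pathway in $\mathcal P$, then $s(M,\varphi)=s(M,\mathcal P)$. Deleting the unused stages of any assignment $\varphi$ gives a model with savings at least $s(M,\varphi)$. Hence $s^*=\max_\varphi s(M,\varphi)$. Moreover, $\sigma(B)\le|B\cap[w]|$ whenever $|B|\le w$.*

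For $K\ge3$, no multiplicative approximation of $f^*$ is possible unless P = NP. Given a graph, create for each edge a sample in which its two endpoints and one private gene are mutated. By Lemma 2.1, $f^*=0$ exactly when some assignment maps every sample onto $\{1,2,3\}$, that is, when the graph is 3-colorable. We therefore study additive guarantees for the flips and multiplicative guarantees for the savings.

### 2.2. Thresholds for approximate reconstruction

Let $\lambda=1.6783\ldots$ be the positive solution of $e^\lambda=2(1+\lambda)$, and define
$$\kappa=\max_{x>0}\frac{1-2e^{-x}}{x}=\frac{1-2e^{-\lambda}}{\lambda}=0.3733\ldots,\qquad c=\int_{\ln2}^\infty\frac{1-2e^{-x}}{x^2}\,dx=0.7573\ldots$$
Our algorithms are deterministic and run in time polynomial in $m$, $n$, and $K$.

**Theorem 2.2.** *(a) For every $M$ and $K$, one can find in polynomial time a model with*
$$f(M,\mathcal P)\le f^*+\lceil(1-\kappa)|M|\rceil.$$

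*(b) For every $\varepsilon\in(0,1-\kappa)$ and every sufficiently large fixed $K$, it is NP-hard to find a model with $f(M,\mathcal P)\le f^*+(1-\kappa-\varepsilon)|M|$. This holds even if all $w_i\le K$ and $f^*\le\varepsilon|M|$.*

Our main result concerns the savings. An algorithm *achieves factor* $\rho$ if it always returns a model with savings at least $s^*/\rho$.

**Theorem 2.3.** *There are absolute constants $C$ and $K_0$ such that the following hold for $K\ge K_0$.*

*(a) A polynomial-time algorithm achieves factor*
$$\frac{\ln\ln K}{c}+C\ln\ln\ln K.$$
*If $\max_iw_i/\min_iw_i\le\Delta$ for an integer $\Delta\in[K_0,K]$, then $K$ can be replaced by $\Delta$ in this factor.*

*(b) For each fixed $K$, it is NP-hard to achieve factor*
$$\frac{\ln\ln K}{c}-C\ln\ln\ln K,$$
*even if all $w_i\le K$.*

**Theorem 2.4.** *Suppose that $n\ge K$ and that models must have exactly $K$ nonempty pathways. Both hardness statements remain true. Theorem 2.2(a) holds with an additional error $4K|M|/n$. The first factor in Theorem 2.3(a) is achieved, with a larger $C$, if $n\ge K(\ln\ln K)^2$.*

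### 2.3. Algorithm

The linear relaxation of the ILP of Raphael and Vandin gives no information when all $w_i\le K\le n$. In their notation, $p_{j,k}=1/K$, $a_{i,k}=w_i/K$, and $f_{i,k}=0$ is a fractional solution with no flips. We instead use the last inequality of Lemma 2.1 and solve
$$\max\sum_{i=1}^m\sum_{k=1}^{\bar w_i}z_{i,k}\quad\text{subject to}\quad x_{g,k}\ge0,\quad\sum_{k=1}^Kx_{g,k}=1,\quad0\le z_{i,k}\le1,\quad z_{i,k}\le\sum_{g\in r_i}x_{g,k}.$$
Its value, denoted LP, satisfies $s^*\le\mathrm{LP}\le|M|$. Fix an optimal solution and put $z_i=\sum_kz_{i,k}$.

Independently for each gene $g$, we draw $\ell_g\in[K]$ with probabilities $x_{g,k}$, choose a real position $\xi_g\in(0,K]$, and set $\varphi(g)=\lceil\xi_g\rceil$. Take $\Delta=K$ unless a smaller value is given, and put
$$\Lambda=\lceil\log_2\Delta\rceil,\qquad H=\ln\Lambda+2\ln\ln\Lambda,\qquad\hat w=\max_i\bar w_i.$$
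With $U_g$ independent and uniform on $[0,1)$, we use three rules:

- *compression:* $\xi_g=(\ell_g-U_g)/\lambda$;
- *oblivious placement:* $\xi_g=\hat w\,e^{-\Lambda U_g}$;
- *random rescaling:* $\xi_g=\ell_g\,e^{-HU_g}$.

After derandomization, compression gives Theorem 2.2(a), and the better of the other two rules gives Theorem 2.3(a).

The double logarithm arises as follows. Oblivious placement already saves on the order of $w/\ln K$ flips in a sample with $w\le K$ mutations, and the linear program rewards only the first $w$ stages. The stages that still matter lie roughly between $w/\ln K$ and $w$. They span only about $\ln\ln K$ scales, and random rescaling covers all of these.

## 3. CONCLUSIONS

We have determined, for large $K$ and assuming P ≠ NP, how well a linear progression on at most $K$ pathways can be fitted in polynomial time. The thresholds are an additive error of $(1-\kappa)|M|$ for the flips and a factor $(1+o(1))(\ln\ln K)/c$ for the savings. One small linear program attains both.

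These are worst-case results, and we have not evaluated the algorithms on cancer data. Theorem 2.2(a) holds for every $K$, but the lower bounds require $K$ to be large. The exact thresholds for the values $K\le8$ used by Raphael and Vandin remain open. So does the case of exactly $K$ pathways when $n$ is close to $K$.

## 4. APPENDIX

### 4.1. Flips and walks

**Proof of Lemma 2.1.** Suppose that $r_i$ meets $h$ of the first $t$ pathways. The cheapest way to bring the row to stage $t$ keeps $h$ mutations, erases $w_i-h$, and inserts $t-h$. This costs $w_i-(2h-t)$, and minimizing over $t$ proves the first claim. An unused stage is a downward step in every walk, and deleting such a step cannot lower the maximum. This proves the second claim.

Finally, let $h_t=|B\cap[t]|$, so that $h_t\le\min(t,w)$. If $t\le w$, then $2h_t-t\le h_t\le h_w$. If $t>w$, then $2h_t-t\le h_t-(t-w)\le h_w$. ■

### 4.2. Analysis of the algorithm

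Given $T_i\in[0,\bar w_i]$, put $t_i=\lceil T_i\rceil$. Let $h_{i,k}$ be the indicator of $k\in\varphi(r_i)$, and define
$$\Phi_i=\sum_{k<t_i}(2h_{i,k}-1)+h_{i,t_i},\qquad\Phi=\sum_i\Phi_i,$$
with $\Phi_i=0$ if $T_i=0$. The value $\Phi_i$ is the height of the walk after $t_i-1$ or $t_i$ steps, so $\Phi\le s(M,\varphi)$.

**Lemma 4.1.** *Suppose that the $\xi_g$ are independent and that the sum of their densities over $g\in r_i$ is at least $\rho(u)\ge0$ on $(0,T_i]$. Then*
$$\mathbf E\Phi_i\ge\int_0^{T_i}\bigl(1-2e^{-\rho(u)}\bigr)\,du.$$
*In particular, if $T_i=\tau/\ln2$ and this sum is at least $\tau/u$ for $a\le u\le T_i$, where $a>0$, then $\mathbf E\Phi_i\ge c\tau-2a$.*

**Proof.** Set $\rho=0$ beyond $T_i$. By independence and Jensen's inequality,
$$\Pr(h_{i,k}=0)\le\exp\Bigl(-\int_{k-1}^k\rho\Bigr)\le\int_{k-1}^ke^{-\rho}.$$
Therefore
$$\mathbf E\Phi_i\ge\int_0^{t_i-1}(1-2e^{-\rho})+\int_{t_i-1}^{T_i}(1-e^{-\rho}),$$
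which gives the first claim. The substitution $x=\tau/u$ shows that $\int_0^{\tau/\ln2}(1-2e^{-\tau/u})\,du=c\tau$. Replacing $\tau/u$ by zero for $u<a$ lowers this integral by at most $2a$. ■

*Derandomization.* The expectation $\mathbf E\Phi$ is an affine function of the products $\prod_{g\in r_i}(1-\Pr(\varphi(g)=k))$. We can thus evaluate it, and fix the genes one at a time without decreasing it. Since $|\Phi|\le|M|$, we may first replace the probabilities by close rationals, and each positive $T_i$ by a slightly smaller rational, at a total loss below $1/K$. So in polynomial time we find an assignment whose $\Phi$ exceeds the sum of the bounds of Lemma 4.1 minus $1/K$.

**Proof of Theorem 2.2(a).** Use compression with $T_i=\bar w_i/\lambda$. For $k\le\bar w_i$, the summed density on $((k-1)/\lambda,k/\lambda]$ is at least $\lambda z_{i,k}$. Concavity gives $1-e^{-\lambda z}\ge(1-e^{-\lambda})z$ for $z\in[0,1]$. Hence
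$$\mathbf E\Phi_i\ge\frac1\lambda\sum_{k\le\bar w_i}\bigl(1-2e^{-\lambda z_{i,k}}\bigr)\ge\Bigl(\kappa+\frac1\lambda\Bigr)z_i-\frac{w_i}\lambda.$$
We have $\sum_iz_i\ge|M|-f^*$ and $\kappa+1/\lambda=0.969\ldots<1$, so the sum of these bounds is at least $\kappa|M|-f^*$. The derandomized model satisfies $f(M,\mathcal P)-f^*<(1-\kappa)|M|+1$, and the left side is an integer. ■

**Proof of Theorem 2.3(a).** For either choice of $\Delta$ we have $\hat w\le\Delta\bar w_i$ for all $i$. Call row $i$ *weak* if $z_i<w_i/\Lambda$, and *strong* otherwise. We use one rule for each kind, setting $T_i=0$ for rows of the other kind.

For weak rows, use oblivious placement with $\tau=\min(w_i/\Lambda,K\ln2)$. For large $\Delta$ we have $T_i=\tau/\ln2\le\bar w_i$ and $\tau\ge\bar w_i/\Lambda$. The summed density equals $w_i/(\Lambda u)\ge\tau/u$ on $[a,\hat w]$, where
$$a=\hat we^{-\Lambda}\le(2/e)^\Lambda\bar w_i\le\Lambda(2/e)^\Lambda\tau.$$
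Since $z_i<w_i/\Lambda$ and $z_i\le K$, we also have $\tau\ge z_i\ln2$. As $c\ln2>1/2$, Lemma 4.1 gives $\mathbf E\Phi_i\ge z_i/2$ for large $\Delta$.

For strong rows, use random rescaling with $\tau=z_i/(H+2)$. Then $T_i=\tau/\ln2<2\tau\le\bar w_i$. Put $a=w_ie^{-H}$ and let $u\in[a,T_i]$. Every integer $k\in[T_i,\bar w_i]$ satisfies $ke^{-H}\le u\le k$, so it contributes at least $z_{i,k}/(Hu)$ to the summed density at $u$. The stages $k<T_i$ contribute at most $T_i<2\tau$ to $z_i$. The summed density is therefore at least
$$\frac{z_i-2\tau}{Hu}=\frac\tau u.$$
Also $a\le\Lambda z_ie^{-H}=z_i/(\ln\Lambda)^2$. Lemma 4.1 gives
$$\mathbf E\Phi_i\ge\Bigl(\frac c{H+2}-\frac2{(\ln\Lambda)^2}\Bigr)z_i=\frac{z_i}{H/c+O(1)}.$$

Let $\Phi^*$ be the larger of the two derandomized values. Adding the bounds for weak and strong rows yields
$$\mathrm{LP}\le\bigl(H/c+O(1)\bigr)(\Phi^*+1/K).$$
Since $\mathrm{LP}\ge1$ and $H^2=O(K)$, the term $1/K$ can be absorbed into the $O(1)$. We conclude that
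$$s^*\le\mathrm{LP}\le\Bigl(\frac{\ln\ln\Delta+2\ln\ln\ln\Delta}c+O(1)\Bigr)\Phi^*.\tag{1}$$
■

### 4.3. A reduction from 2-to-1 games

A *2-to-1 game* consists of a bipartite graph on $\mathcal U\cup\mathcal V$, a rational probability distribution on its edges, and a map $\pi_e:[R']\to[R]$ for each edge $e$. Every element of $[R]$ has at most two preimages under $\pi_e$. A labeling $\ell$ gives labels in $[R]$ to $\mathcal U$ and labels in $[R']$ to $\mathcal V$. It satisfies $e=(u,v)$ if $\pi_e(\ell(v))=\ell(u)$. The *value* of the game is the largest probability, over labelings, that a random edge is satisfied. We use two published results.

**2-to-1 games theorem** (Dinur et al., 2018; Barak et al., 2019; Khot et al., 2023). *For every $\delta>0$ there are $R,R'$ such that it is NP-hard to distinguish games of value at least $1-\delta$ from games of value at most $\delta$.*

For a finite probability space $(\Sigma,\mu)$, let $\mathsf T_\vartheta$ be the averaging operator that keeps each coordinate with probability $\vartheta$ and otherwise resamples it from $\mu$, independently across coordinates.

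**Hypercontractivity** (Wolff, 2007; O'Donnell, 2014, Chapter 10). *For every such space and every $\vartheta\in(0,1)$, there is $q\in(2,3]$ such that $\|\mathsf T_\vartheta F\|_q\le\|F\|_2$ for every real function $F$ on every finite power of $(\Sigma,\mu)$.*

A *pair* is an element of $[K]^2$. For a sequence of pairs, $\sigma$ means $\sigma$ of the set of all their entries. A *test* consists of the following rational data:

- a distribution $\mu$ with support $\Sigma\subseteq[K]$;
- a random distribution $\Theta$ on $\Sigma^2$, with finitely many values and mean $\mu\otimes\mu$;
- a set of integers $N\in[2,K/2]$, each with a weight $\alpha_N>0$ and a distribution $\mathcal D_N$ on $(\Sigma^2)^N$.

Let $\mathcal E_N$ be the law of $N$ pairs drawn independently from one realization of $\Theta$. We require that *any two of the $N$ pairs have the same joint law under $\mathcal D_N$ as under $\mathcal E_N$*. Define
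$$\mathrm{yes}=\sum_N\alpha_N\,\mathbf E_{\mathcal D_N}\sigma,\qquad\mathrm{no}=\max_\nu\sum_N\alpha_N\,\mathbf E_{\nu^{\otimes N}}\sigma,$$
where $\nu$ ranges over distributions on $[K]^2$. It is essential that $\Theta$ and $\nu$ are the same for all $N$.

**Lemma 4.2.** *Fix $K$, a test, and $\varepsilon>0$. Given a matrix $M$ and an integer $Z\ge1$, with all $w_i\le K$ and $|M|\le Z\sum_N2N\alpha_N$, it is NP-hard to distinguish $s^*\ge Z(\mathrm{yes}-\varepsilon)$ from $s^*\le Z(\mathrm{no}+\varepsilon)$.*

**Proof.** We choose a small rational $\gamma>0$, and then a much smaller $\delta>0$, both depending only on $K$, the test, and $\varepsilon$. Take a game from the 2-to-1 games theorem.

*Construction.* The genes are the elements of $\mathcal V\times\Sigma^{R'}$. For each edge $e$, fix $\iota_e:[R']\to\{1,2\}$ such that $b\mapsto(\pi_e(b),\iota_e(b))$ is injective. For $y\in(\Sigma^2)^R$, define two strings in $\Sigma^{R'}$ by
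$$x(e,y)_b=y_{\pi_e(b)}(\iota_e(b)),\qquad x'(e,y)_b=y_{\pi_e(b)}(3-\iota_e(b)).$$
At coordinate $b$ they hold the two entries of the pair $y_{\pi_e(b)}$. If $y$ has law $(\mu\otimes\mu)^{\otimes R}$, each string has law $\mu^{\otimes R'}$.

For each $N$, generate a random sample as follows.

1. Draw $u\in\mathcal U$ from its marginal distribution. Draw edges $e_i=(u,v_i)$, $i\in[N]$, independently given $u$.
2. Independently for each $a\in[R]$, draw $(y^1_a,\dots,y^N_a)$ from $\mathcal D_N$.
3. Form the $2N$ strings $x(e_i,y^i)$ and $x'(e_i,y^i)$. Independently resample each coordinate of each string from $\mu$ with probability $\gamma$, obtaining $\tilde x_i$ and $\tilde x_i'$.
4. Mutate the genes $(v_i,\tilde x_i)$ and $(v_i,\tilde x_i')$ for $i\in[N]$.

The total number $Q$ of outcomes, over all $N$, is polynomial in the size of the game. Put $Z=\lceil2KQ/\varepsilon\rceil$. For each outcome of probability $p$, place $\lfloor Z\alpha_Np\rfloor$ copies of its sample in $M$. The stated bounds on $w_i$ and $|M|$ hold.

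For an assignment $\varphi$, let $V(\varphi)$ be the sum over $N$ of $\alpha_N$ times the expectation of $\sigma(\varphi(r))$ for the random sample $r$. Since $0\le\sigma\le K$, we have $|s(M,\varphi)/Z-V(\varphi)|\le\varepsilon/2$.

*Games of value at least $1-\delta$.* Take an optimal labeling $\ell$ and put $\varphi(v,x)=x_{\ell(v)}$. Except with probability $N(\delta+2\gamma)$, all the $e_i$ are satisfied and none of the $2N$ coordinates read by $\varphi$ is resampled. In that case the stages met by the sample are the entries of $(y^1_{\ell(u)},\dots,y^N_{\ell(u)})$, a sequence with law $\mathcal D_N$. Thus $V(\varphi)\ge\mathrm{yes}-\varepsilon/2$ for small $\gamma$ and $\delta$.

*Games of value at most $\delta$.* Fix any $\varphi$. Suppose first that step 2 used $\mathcal E_N$, through independent copies $\Theta_1,\dots,\Theta_R$ of $\Theta$. Given $u$ and these copies, the $N$ pairs $(\varphi(v_i,\tilde x_i),\varphi(v_i,\tilde x_i'))$ would be independent, with a common law that does not depend on $N$. The resulting value of $V(\varphi)$ would be at most $\mathrm{no}$. It remains to show that replacing $\mathcal E_N$ by $\mathcal D_N$ changes $V(\varphi)$ by at most $\varepsilon/2$.

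Let $\chi_{v,k}(x)$ be the indicator of $\varphi(v,x)=k$, let $F_{v,k}=\mathsf T_{1-\gamma}\chi_{v,k}$, and define
$$G_{u,k,k'}(y)=\mathbf E_{e=(u,v)\mid u}\bigl[F_{v,k}(x(e,y))\,F_{v,k'}(x'(e,y))\bigr]\in[0,1].$$
Given $u$, the probability that the pairs of stages are $(k_1,k_1'),\dots,(k_N,k_N')$ equals $\mathbf E\prod_iG_i(y^i)$, where $G_i=G_{u,k_i,k_i'}$.

On a product space, let $\mathbf E_a$ average over coordinate $a$, and put $\partial_a=\mathrm{id}-\mathbf E_a$. Functions of $y$ are taken with the measure $(\mu\otimes\mu)^{\otimes R}$, and functions of $x$ with $\mu^{\otimes R'}$.

Replace $\mathcal E_N$ by $\mathcal D_N$ one coordinate $a$ at a time, and expand $\prod_i(\mathbf E_aG_i+\partial_aG_i)$. A term with at most two factors $\partial_aG_i$ keeps its expectation, by the defining property of a test. Every factor is bounded by 1 in absolute value, and each $y^i$ has law $(\mu\otimes\mu)^{\otimes R}$ throughout. Hölder's inequality applied to the remaining terms shows that the probability changes in total by at most $2^{N+1}\Gamma_u$, where
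$$\Gamma_u=\sum_a\max_{k,k'}\|\partial_aG_{u,k,k'}\|_3^3.$$
Consequently,
$$V(\varphi)\le\mathrm{no}+\Bigl(\sum_N\alpha_NK^{2N+1}2^{N+1}\Bigr)\mathbf E_u\Gamma_u.\tag{2}$$

To bound $\Gamma_u$, put $\vartheta=\sqrt{1-\gamma}$, take $q$ from hypercontractivity, and define
$$I_{v,b}=\sum_k\|\partial_b\mathsf T_\vartheta\chi_{v,k}\|_2^2,\qquad\bar I_{u,a}=\mathbf E_{e=(u,v)\mid u}\sum_{b\in\pi_e^{-1}(a)}I_{v,b}.$$
Since $\sum_k\|\chi_{v,k}\|_2^2=1$, the orthogonal decomposition by degree gives $\sum_bI_{v,b}\le\max_{j\ge0}j(1-\gamma)^j\le1/\gamma$. Hence also $\sum_a\bar I_{u,a}\le1/\gamma$. As $|\partial_bF_{v,k}|\le1$ and $\partial_bF_{v,k}=\mathsf T_\vartheta\partial_b\mathsf T_\vartheta\chi_{v,k}$,
$$\|\partial_bF_{v,k}\|_3^3\le\|\partial_bF_{v,k}\|_q^q\le I_{v,b}^{q/2}.$$

By Jensen's inequality, $\|\partial_aG_{u,k,k'}\|_3$ is at most the $L^3$ norm of the change in $G_{u,k,k'}$ when $y_a$ is resampled. This resamples the coordinates in $\pi_e^{-1}(a)$ of both strings. Resampling one coordinate $b$ changes $F_{v,k}$ by at most $2\|\partial_bF_{v,k}\|_3$ in $L^3$. Both factors in the definition of $G$ lie in $[0,1]$, so the triangle inequality and concavity give
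$$\|\partial_aG_{u,k,k'}\|_3\le4\,\mathbf E_{e=(u,v)\mid u}\sum_{b\in\pi_e^{-1}(a)}I_{v,b}^{q/6}\le8\,\bar I_{u,a}^{\,q/6}.$$
It follows that $\Gamma_u\le(512/\gamma)(\max_a\bar I_{u,a})^{q/2-1}$.

Now label each $u$ by a maximizer of $\bar I_{u,a}$. Label each $v$ at random, giving each $b$ probability at least $\gamma I_{v,b}$. A random edge is then satisfied with probability at least $\gamma\,\mathbf E_u\max_a\bar I_{u,a}$, so this quantity is at most $\delta$. By concavity,
$$\mathbf E_u\Gamma_u\le\frac{512}\gamma\Bigl(\frac\delta\gamma\Bigr)^{q/2-1}.$$
This bound does not involve $R$ or $R'$. For small $\delta$, (2) therefore gives $V(\varphi)\le\mathrm{no}+\varepsilon/2$. ■

### 4.4. Construction of the tests

The first lemma below is used to bound $\mathrm{no}$, and the second to bound $\mathrm{yes}$. We write $x_+=\max(x,0)$.

**Lemma 4.3.** *Let $\nu$ be a distribution on pairs, and let $p_k$ be the probability that a pair drawn from $\nu$ contains $k$. Then $\sum_kp_k\le2$ and*
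$$\mathbf E_{\nu^{\otimes N}}\sigma\le\sum_k\bigl(1-2(1-p_k)^N\bigr)_++\sqrt{8N\ln(4N+1)}.$$

**Proof.** A pair has at most two distinct entries, which gives the first claim. Let $B$ be the set of entries of the $N$ pairs, and put $W_t=2|B\cap[t]|-t$. Each $\mathbf EW_t$ is at most the displayed sum, and $W_t<0$ for $t>4N$.

Changing one pair changes $W_t$ by at most 4. The bounded differences estimate (McDiarmid, 1989) gives $\mathbf Ee^{x(W_t-\mathbf EW_t)}\le e^{2Nx^2}$. Hence, for every $x>0$,
$$\mathbf E\max_{0\le t\le\min(K,4N)}(W_t-\mathbf EW_t)\le\frac{\ln(4N+1)}x+2Nx.$$
Optimizing $x$ completes the proof. ■

In both tests, an initial segment of $[K]$ is divided into consecutive intervals $C_1,\dots,C_L$, called *classes*, each of size at least two. The distribution $\mu$ chooses a uniform class and then a uniform stage in it. The *type* of a pair in $C_j\times C_{j'}$ is $(j,j')$.

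**Lemma 4.4.** *Fix a sequence of $N$ types, and let $X_j$ be the number of them that contain $j$. There are random pairs of these types such that:*

*(i) the four entries of any two pairs are independent and uniform in their classes;*

*(ii) the expected number of distinct entries in $C_j$ is at least $\min(X_j,|C_j|)-1$.*

**Proof.** Treat the classes independently. For class $j$, put $b=|C_j|$ and mark $\min(X_j,b)$ entries of that class, at most one from each pair. With probability $1-1/b$, fill the marked entries by a uniformly random injection into $C_j$. Otherwise, give them all the same uniform element of $C_j$. Fill the unmarked entries independently and uniformly.

Two marked entries of class $j$ take each of the $b^2$ possible values with probability $1/b^2$. Any two pairs contain at most two such entries, which proves (i). The injective case alone gives (ii). ■

We also use the following consequence of $\mathbf E|X-\mathbf EX|\le\sqrt{\operatorname{Var}X}$. If $X$ is binomial and $\mathbf EX\le b$, then
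$$\mathbf E\min(X,b)\ge\mathbf EX-\sqrt{\mathbf EX}.\tag{3}$$

**Proof of Theorem 2.2(b).** Let $L$ be large and even, and let $K\ge L^3$. Take $L$ classes of size $L^2$, the single value $N=L^3/2$ with $\alpha_N=1$, and the constant $\Theta=\mu\otimes\mu$. To define $\mathcal D_N$, draw $N$ independent uniform types and apply Lemma 4.4. By (i), this is a test.

Each $X_j$ is binomial with mean $L^2-L/2$. By (ii) and (3), each class has at least $L^2-2L$ distinct entries in expectation. Taking $t=L^3$ in the definition of $\sigma$ gives $\mathrm{yes}\ge2N(1-4/L)$.

For $p\le3/N$, the definition of $\kappa$ gives
$$\bigl(1-2(1-p)^N\bigr)_+\le-\kappa N\ln(1-p)\le\frac{\kappa Np}{1-3/N}.$$
The final bound also holds for $p>3/N$, because $3\kappa>1$. Lemma 4.3 now gives $\mathrm{no}\le2N(\kappa+o(1))$ as $L\to\infty$, uniformly in $K$.

Put $Y=2NZ\ge|M|$. For large $L$, Lemma 4.2 makes it NP-hard to distinguish $s^*\ge(1-\varepsilon/4)Y$ from $s^*\le(\kappa+\varepsilon/4)Y$. In the first case $f^*\le\varepsilon|M|$, and a model with the stated guarantee has savings at least
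$$s^*-(1-\kappa-\varepsilon)Y\ge(\kappa+3\varepsilon/4)Y.$$
Finding such a model would distinguish the two cases. ■

**Proof of Theorem 2.3(b).** We construct a test in which a sample can fill any one of many classes, while the joint law of two of its pairs is the same for all sample sizes.

*Parameters.* Put $A=\lfloor\ln\ln K\rfloor$ and $\eta=1/A$. Take $|C_j|=A^j$, with $L$ as large as possible subject to $\sum_{j\le L}A^j\le K$. Then $\ln L=\ln\ln K-O(\ln A)$. Use all integers $N\in[L^2,A^{L-1}]$, with $\alpha_N=N^{-2}$.

There are $d=L^2$ types. With probability $1-\eta$, let $\Theta=\mu\otimes\mu$. Otherwise, choose a uniform type and let $\Theta$ be $\mu\otimes\mu$ conditioned on that type. Two pairs drawn from the same realization of $\Theta$ have types $\omega,\omega'$ with probability
$$\frac{1-\eta}{d^2}+\frac\eta d\,\mathbf 1[\omega=\omega'].\tag{4}$$
Given their types, their four entries are independent and uniform in their classes.

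*The distribution $\mathcal D_N$.* Let $J$ be the set of integers $j$ with
$$A/L\le A^j/N\le1/A.$$
Then $J\subseteq[L]$ and $\log_AL-3\le|J|\le\log_AL$. Let $S$ be the set of types with exactly one coordinate in $J$, and put
$$\zeta=\frac{|S|}d=\frac{2|J|(L-|J|)}{L^2}=O(1/A).$$
For $\omega\in S$ whose coordinate in $J$ is $j$, define
$$\beta_\omega=\frac{A^j}N,\qquad p_\omega=\frac{(1-\eta)(1-\zeta)}{d\,\beta_\omega(1-\beta_\omega)}.$$
Write $\mathsf u$ and $\mathsf u'$ for the uniform distributions on $S$ and on its complement, and $\delta_\omega$ for the point mass at $\omega$. Choose a random distribution $\theta$ on types as follows.

| Case | Value of $\theta$ | Probability |
|---|---|---|
| (a) each $\omega\in S$ | $\beta_\omega\delta_\omega+(1-\beta_\omega)\mathsf u'$ | $p_\omega$ |
| (b) each $\omega\in S$ | $\delta_\omega$ | $\eta/d-p_\omega\beta_\omega^2$ |
| (c) each $\omega\notin S$ | $\delta_\omega$ | $\eta/d$ |
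| (d) | $\mathsf u$ | $(1-\eta)\zeta^2$ |
| (e) | $\mathsf u'$ | the remainder |

Since $\beta_\omega\le\eta$, we have $p_\omega\le1/(d\beta_\omega)$, so the probabilities in (b) are nonnegative. Also,
$$\sum_{\omega\in S}p_\omega\le\sum_{j\in J}\frac{2N}{LA^j}\le\frac4A.$$
Cases (a)–(d) thus have total probability at most $5/A+\zeta^2$, which is less than 1 for large $K$.

We check that $\mathbf E[\theta(\omega)\theta(\omega')]$ equals (4).

- If $\omega\in S$ and $\omega'\notin S$, only (a) contributes. It gives $p_\omega\beta_\omega(1-\beta_\omega)/((1-\zeta)d)=(1-\eta)/d^2$.
- If $\omega,\omega'\in S$, case (d) gives $(1-\eta)/d^2$. Cases (a) and (b) together add $\eta/d$ when $\omega=\omega'$, and nothing otherwise.
- If $\omega,\omega'\notin S$, case (c) gives $(\eta/d)\mathbf 1[\omega=\omega']$. Cases (a) and (e) add a constant independent of $\omega,\omega'$. This constant must be $(1-\eta)/d^2$, because both arrays sum to 1.

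To define $\mathcal D_N$, draw $\theta$, draw $N$ types independently from $\theta$, and apply Lemma 4.4. The calculation above and property (i) show that this is a test.

*Lower bound on* yes. Condition on case (a) with type $\omega$, and let $j$ be its coordinate in $J$. The number of pairs of type $\omega$ is binomial with mean $A^j$, and $A^j\ge AL\ge A^2$. By (ii) and (3), the expected number of distinct entries in $C_j$ is at least $A^j-A^{j/2}-1$. The last stage of $C_j$ is at most $A^{j+1}/(A-1)$. Stopping the walk there shows that the conditional expectation of $\sigma$ is at least $(1-O(1/A))A^j$.

We have $p_\omega A^j\ge(1-\eta)(1-\zeta)N/d$, and $\sigma\ge0$ in all other cases. Summing over $S$ gives, uniformly in $N$,
$$\mathbf E_{\mathcal D_N}\sigma\ge(1-O(1/A))\,N\zeta\ge(1-O(1/A))\,\frac{2N(\log_AL-3)}L.$$
Moreover, $\sum_N1/N\ge(L-1)\ln A-2\ln L=(1-O(1/A))L\ln A$. Therefore
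$$\mathrm{yes}\ge2(1-O(1/A))(\ln L-3\ln A)=2\ln\ln K-O(\ln\ln\ln K).\tag{5}$$

*Upper bound on* no. We claim that, uniformly for $p\in[0,1]$,
$$\sum_{N\ge L^2}N^{-2}\bigl(1-2(1-p)^N\bigr)_+\le(1+O(1/L))\,cp.$$
If $p\ge1/L$, the sum is at most $2/L^2\le cp$. Otherwise put $y=-\ln(1-p)\le p/(1-1/L)$. The function $x\mapsto(1-2e^{-yx})_+$ is nondecreasing, so the sum is at most
$$(1+L^{-2})^2\int_0^\infty\frac{(1-2e^{-yx})_+}{x^2}\,dx=(1+L^{-2})^2\,cy.$$
This proves the claim. The square-root terms in Lemma 4.3, weighted by $N^{-2}$, sum to $O(\sqrt{\ln L}/L)$. Since $\sum_kp_k\le2$, we obtain
$$\mathrm{no}\le2c+O(1/A).\tag{6}$$

Apply Lemma 4.2 with $\varepsilon=1/A$. By (5) and (6), the ratio between its two thresholds is at least $(\ln\ln K)/c-O(\ln\ln\ln K)$. An algorithm achieving a factor below that ratio would distinguish the two cases. ■

### 4.5. Exactly K pathways

**Proof of Theorem 2.4.** For hardness, append $K$ zero columns to the matrices constructed above. Placing one in each stage makes any assignment surjective without changing its savings. The optimum with exactly $K$ pathways then equals $s^*$, and both proofs apply unchanged.

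For the algorithms, start from the derandomized assignment $\varphi$ and its function $\Phi$. Choose $\lfloor n/K\rfloor\ge n/(2K)$ disjoint groups of $K$ genes. Reassigning one group, with one gene to each stage, makes the assignment surjective.

An indicator $h_{i,k}$ can fall from 1 to 0 only if the nonempty set $r_i\cap\varphi^{-1}(k)$ lies inside the reassigned group. This happens for at most one group, and it lowers $\Phi$ by at most 2. At most LP of the indicators occurring in $\Phi$ equal 1, because $t_i\le\bar w_i$ and $\varphi$ defines a feasible solution of the linear program. Some group can therefore be reassigned at a loss of at most $4K\cdot\mathrm{LP}/n$, and we find it by trying every group.

The additive statement follows from $\mathrm{LP}\le|M|$. If $n\ge K(\ln\ln K)^2$, then (1) with $\Delta=K$ shows that the loss is $O(\Phi^*/\ln\ln K)$. This increases the approximation factor by $O(1)$. ■
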